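\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cube}[1]{\{0,1\}^{#1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Learning Juntas under Markov Random Fields with Massart Noise}
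\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to recover an $O(\log n)$-junta exactly, in polynomial time, from noisy examples drawn from a bounded-width Markov Random Field (MRF) with a randomly perturbed external field. Each label may be flipped with its own input-dependent probability, fixed before the perturbation and bounded by any constant below $1/2$. This strengthens a theorem of Chandrasekaran and Klivans, who treated noiseless labels and a known dependency graph of degree $O(\log n)$. The result holds at every constant temperature. For Ising models and other MRFs of constant order, the graph may be unknown and of any degree. At high temperature, the same tools handle arbitrary labels and agnostically learn polynomial-size decision trees from random examples in polynomial time.
\end{abstract}

\section{Introduction}

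A $k$-junta is a function $f:\cube{n}\to\{\pm1\}$ whose value is determined by $k$ of its coordinates. Learning such a function from random examples is the basic model of learning among irrelevant features \cite{BL97}. Exhaustive search takes time about $n^k$. Under the uniform distribution, the algorithms of Mossel, O'Donnell and Servedio \cite{MOS03} and of Valiant \cite{Val12} reduce the exponent by a constant factor, and statistical query (SQ) algorithms need time $n^{\Omega(k)}$ \cite{BFJ94}.

\subsection{Beyond the Worst Case: Smooth Markov Random Fields}

Kalai and Teng \cite{KT08} showed that this barrier disappears for product distributions with randomly perturbed biases. Chandrasekaran and Klivans \cite{CK25} extended the conclusion to the following model of dependent features. Every function on $\cube{n}$ is a multilinear polynomial $p=\sum_C p_Cx^C$, where $x^C=\prod_{i\in C}x_i$. We write $\|p\|_1=\sum_C|p_C|$.

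\begin{definition}[Smooth MRF \cite{CK25}]\label{def:mrf}
Let $\lambda\ge0$ and $\sigma\in(0,1/2)$. Fix a polynomial $\bar\psi$ of width at most $\lambda$, meaning that $\|\partial_i\bar\psi\|_1=\sum_{C\ni i}|\bar\psi_C|\le\lambda$ for all $i$. Draw $\alpha$ uniformly from $[-\sigma,\sigma]^n$. The resulting \emph{$(\sigma,\lambda)$-smooth MRF} is the distribution on $\cube{n}$ given by
\[
D_\alpha(x)\propto\exp(\psi(x))=\exp(\bar\psi(x))\prod_{i=1}^n(1+\alpha_ix_i),
\qquad \psi=\bar\psi+\sum_{i=1}^n\ln(1+\alpha_i)\,x_i .
\]
Its \emph{order} is the degree of $\psi$. A \emph{dependency graph} is a graph on $[n]$ in which every monomial of $\psi$ spans a clique.
\end{definition}

The main theorem of \cite{CK25} assumes noiseless labels and a known dependency graph of degree $d$. For constant $\lambda$ and $\sigma$, it recovers a $k$-junta with probability $1-\delta$ from $\poly(\log n,2^{d+k},1/\delta)$ examples. The width may be any constant, so the theorem covers low-temperature models, which can have long-range correlations.

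\subsection{Beyond Noiseless Labels: Massart Noise}

The algorithm of \cite{CK25} looks for the coordinates on which the label depends. Once the reliability of a label varies with the input, the label may depend on all $n$ coordinates, and it may depend more strongly on the irrelevant ones. The standard model of such noise is the following \cite{MN06}.

\begin{definition}[Massart noise]\label{def:massart}
Let $0\le\eta<1/2$. An adversary chooses $\bar\psi$, a $k$-junta $f$, and a flip probability $\eta(x)\in[0,\eta]$ for every $x\in\cube{n}$. Then $\alpha$ is drawn, once. An example is a pair $(x,y)$ with $x\sim D_\alpha$, where $y=-f(x)$ with probability $\eta(x)$ and $y=f(x)$ otherwise.
\end{definition}

The labelling rule is fixed before the perturbation, as in \cite{KT08,KST09,CK25}. The function $\eta(\cdot)$ is otherwise unrestricted and need not be efficiently computable.

\subsection{Our Results}

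Throughout, $\lambda$ and $\sigma$ are known constants, and the constants in $O(\cdot)$ and $\poly(\cdot)$ may depend on them.

\begin{theorem}\label{thm:intro}
Let $\gamma=1-2\eta$ and $M=(2^k/(\gamma\delta))^{O(\log^4(2/\gamma))}$. There is an algorithm that, given $k,\eta,\delta$ and examples as in Definition~\ref{def:massart}, outputs the relevant variables and the truth table of $f$ with probability at least $1-\delta$ over $\alpha$, the examples and its own coins. It has the following cost.
\begin{enumerate}
\item[(a)] Given a dependency graph of degree at most $d$, it uses $N=M\,2^{O(d)}\log n$ examples and time $\poly(n,N)$.
\item[(b)] Given only a bound $r$ on the order of the MRF, it runs in time $M\,n^{O(r)}$.
\end{enumerate}
In particular, for every constant $\eta<1/2$ and $k=O(\log n)$, the time is $\poly(n,1/\delta)$ when $d=O(\log n)$ in (a) or $r=O(1)$ in (b).
\end{theorem}

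Part (a) with $\eta=0$ is the polynomial-time guarantee of \cite{CK25}. For smooth product distributions, Massart noise can be handled by the agnostic learner of Kalai, Samorodnitsky and Teng \cite{KST09}. For the MRFs of \cite{CK25}, we know of no earlier polynomial-time algorithm for any constant $\eta>0$, even for Ising models of constant degree.

At high temperature we need no assumption on the labels. Let $p_j(x)=\Pr[x_j=1\mid x_{-j}]$. Call the smooth MRF \emph{weakly dependent} if $\|p_j\|_1\le\varphi$ for all $j$ and $\alpha$, where $\varphi<1$ is a known constant. This holds for all smooth product distributions. It also holds for MRFs of any order and degree with $\lambda+\ln\frac1{1-\sigma}<\pi/2$, and so whenever $\lambda\le7/8$ (Appendix~\ref{app:agnostic}).

\begin{theorem}\label{thm:agnostic}
Let the smooth MRF be weakly dependent, and let the law of $y\in\{\pm1\}$ given $x$ be arbitrary but fixed before $\alpha$ is drawn. There is an algorithm that, with probability at least $1-\delta$, outputs a classifier whose error exceeds that of the best decision tree with $s$ leaves by at most $\epsilon$. It runs in time $\poly(n,2^d,s/(\epsilon\delta))$ in setting (a) and $n^{O(r)}\poly(s/(\epsilon\delta))$ in setting (b), with exponents that also depend on $\varphi$.
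\end{theorem}

Taking $s=2^k$ gives an agnostic learner for $k$-juntas. Both algorithms use the examples only to estimate expectations, so they are SQ algorithms. For such algorithms, the order of events in Definition~\ref{def:massart} is necessary.

\begin{proposition}\label{prop:lower}
Let $\bar\psi=0$ and $3\le k\le n^{1/4}$, and allow $\eta(\cdot)$, but not $f$, to depend on $\alpha$. If an SQ algorithm making $q$ queries of tolerance $\tau$ recovers every $k$-junta with probability at least $1/2$ when $\eta=2^{-k/2}$, then $q/\tau^2\ge n^{k/12}/2-1$.
\end{proposition}

\begin{remark}
Our exponents depend on $\lambda$ and $\sigma$, and for noiseless labels the bound of \cite{CK25} has a better dependence on both. We do not obtain a polynomial dependence on $1/\gamma$ in Theorem~\ref{thm:intro}. We also do not know whether Theorem~\ref{thm:agnostic} holds at low temperature.
\end{remark}

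\subsection{Related Work}

\paragraph{Smoothed Analysis and Learning}
Finding large Fourier coefficients by adding one variable at a time, with anticoncentration as the justification, is due to \cite{KT08,KST09}. The agnostic learner of \cite{KST09} combines this with the method of Gopalan, Kalai and Klivans \cite{GKK08}, which needed membership queries. Our routine \textsc{Fit} follows these works and Feldman \cite{Fel12}. Its potential argument is the usual one for regularity lemmas and multicalibration \cite{TTV09,HKRR18}.

\paragraph{Supervised Learning under Graphical Models}
Chandrasekaran, Gaitonde, Moitra and Vasilyan \cite{CGMV26} and Feng, Yang, Yu and Zhang \cite{FYYZ26} prove low-degree approximation theorems for high-temperature models. These need no smoothing, and \cite{CGMV26} obtains agnostic learners for a wide range of rapidly mixing models. For $O(\log n)$-juntas and polynomial-size decision trees, the resulting running times are quasipolynomial.

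\paragraph{Learning with Massart Noise}
Diakonikolas, Gouleakis and Tzamos \cite{DGT19} learn halfspaces to error $\eta+\epsilon$ under any distribution. That guarantee does not identify the target, and SQ algorithms cannot in general reach the optimal error efficiently \cite{DK22,NT22}. We borrow from Chen, Koehler, Moitra and Yau \cite{CKMY20} and Diakonikolas, Kontonis, Tzamos and Zarifis \cite{DKTZ20} the idea of refuting a candidate by a nonnegative reweighting of the data and passing the refutation to a convex optimizer.

\paragraph{Learning Markov Random Fields}
Our unsupervised phase estimates the coefficients of $\psi$. When the graph is unknown, it uses logistic regression in the manner of Klivans and Meka \cite{KM17} and Wu, Sanghavi and Dimakis \cite{WSD19}.

\section{Preliminaries}\label{sec:prelims}

We assume $n\ge2$ and $k\ge1$. Expectations are over $x\sim D_\alpha$ and its label unless stated otherwise. Let $F(x)=\E[y\mid x]$. This function does not depend on $\alpha$, and under Massart noise $\gamma\le fF\le1$ everywhere. Let $R$ be the set of relevant variables of $f$.

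We write $(z,x_{-S})$ for $x$ with the coordinates in $S$ overwritten by $z$. We also write $\chi_A(x)=\prod_{i\in A}(2x_i-1)$ and $[u]_-=\max(-u,0)$. The norm $\|\cdot\|_1$ is submultiplicative and is at least the supremum norm.

Put $\Lambda=\lambda+\ln\frac1{1-\sigma}$ and $\beta=1/(1+e^\Lambda)\le1/2$. Then $\|\partial_i\psi\|_1\le\Lambda$, so $p_i=1/(1+e^{-\partial_i\psi})$ lies in $[\beta,1-\beta]$. By the chain rule, $\beta^{|S|}\le\Pr[x_S=z\mid x_{-S}]\le(1-\beta)^{|S|}$. Hence
\begin{equation}\label{eq:unbiased}
\beta^{|S|}\le\Pr[x_S=z]\le e^{-\beta|S|},
\qquad
\E\,g(z,x_{-S})\le\beta^{-|S|}\,\E\,g(x)\quad\text{for all }g\ge0 .
\end{equation}

Call a polynomial $\hat\psi$ \emph{$\kappa$-accurate} if $\sum_{C\ni i}|\hat\psi_C-\psi_C|\le\kappa$ for all $i$. The next lemma is standard and is proved in Appendix~\ref{app:prelims}.

\begin{lemma}\label{lem:model}
Let $\kappa\in(0,1]$. With probability $1-\delta$, a $\kappa$-accurate $\hat\psi$ can be found as follows. In setting (a), it has at most $n2^d$ terms and takes $2^{O(d)}\kappa^{-2}\log(n/\delta)$ examples and time polynomial in $n$ and this number. In setting (b), it takes time $\poly(n^r,1/\kappa,1/\delta)$.
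\end{lemma}

\paragraph{Local coefficients}
For $K:\cube{n}\to\mathbb R$, let $\partial_AK(x)=\sum_{z\in\cube{A}}\chi_A(z)K(z,x_{-A})$ be the mixed partial derivative in the variables of $A$.

\begin{definition}
For $a\in\cube{A}$, let $c_K(A,a)=\E[\one\{x_A=a\}\,\partial_AK]$ and $I_K(A)=\max_a|c_K(A,a)|$. The set $A$ is \emph{$\theta$-heavy for $K$} if $|A|\le k$ and $I_K(A)\ge\theta$.
\end{definition}

Taylor's formula for multilinear polynomials reads $K(z,x_{-S})=\sum_{A\subseteq S}\prod_{i\in A}(z_i-x_i)\,\partial_AK(x)$. Taking expectations gives
\begin{equation}\label{eq:taylor}
\E\,K(z,x_{-S})=\sum_{A\subseteq S}\chi_A(z)\,c_K(A,1-z_A).
\end{equation}
Writing out $\partial_AK$ shows that each local coefficient is a correlation:
\begin{equation}\label{eq:test}
c_K(A,a)=\E[K\,u_{A,a}],\qquad u_{A,a}(x)=\chi_A(x)\exp\big(\psi(a,x_{-A})-\psi(x)\big).
\end{equation}
Let $\hat u_{A,a}$ be defined in the same way from a $\kappa$-accurate $\hat\psi$. If $|A|\le k$ and $k\kappa\le1$, then
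\begin{equation}\label{eq:testerror}
|u_{A,a}|\le e^{\Lambda k},\qquad |\hat u_{A,a}-u_{A,a}|\le2k\kappa e^{\Lambda k}.
\end{equation}
Thus $c_{x^BF}(A,a)$ can be estimated by averaging $y\,x^B\hat u_{A,a}(x)$ over examples.

\paragraph{Random subcubes}
We use a version of the Edwards--Sokal coupling \cite{ES88}. Fix $J\subseteq[n]$ and draw $x\sim D_\alpha$. Given $x$, make the following choices independently.
\begin{itemize}
\item Mark each monomial $C$ that meets $J$ with probability $1-\exp(\min(\psi_C,0)-\psi_Cx^C)$.
\item Mark each coordinate of $J$ with probability $1/2$.
\end{itemize}
Let $V$ be the set of unmarked coordinates of $J$ that lie in no marked monomial. Let $\Xi$ consist of the marks and $x_{-V}$. In the joint probability of $x$ and the marks, the factor $\exp(\psi_Cx^C)$ cancels for each unmarked $C$ meeting $J$, and all other monomials avoid $V$. Therefore \emph{$x_V$ is uniform given $\Xi$}. For $A\subseteq J$ define
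\[
W^J_K(A)=\E\Big[\one\{A\subseteq V\}\;\E[K\chi_A\mid\Xi]^2\Big].
\]
Parseval's identity on each subcube gives
\begin{equation}\label{eq:parseval}
\sum_{A\subseteq J}W^J_K(A)\le1\qquad\text{whenever }|K|\le1 .
\end{equation}
If $x'$ is obtained from $x$ by resampling $x_V$ uniformly, then $W^J_K(A)=\E[\one\{A\subseteq V\}(K\chi_A)(x)(K\chi_A)(x')]$. So we can estimate $W^J_K(A)$ for any $K$ with $|K|\le1$ that we can evaluate. Each marking probability is $1$-Lipschitz in $\psi_C$, so using $\hat\psi$ in place of $\psi$ biases the estimate by at most $2|J|\kappa$. This procedure starts from an example and never has to sample from the MRF.

\section{Algorithm and Analysis}

\subsection{Prior Work: Learning without Noise}

The algorithm of \cite{CK25} measures the covariance of $y$ and $x_i$ conditioned on the neighbors of $i$. Without noise this is zero for $i\notin R$. For $i\in R$ it is, up to a bounded factor, a polynomial in $\alpha$, and anticoncentration keeps it away from zero. We need the same tool, in the following form.

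\begin{lemma}[\cite{KT08,KST09}]\label{lem:anti}
Let $p$ be a multilinear polynomial in $\ell$ variables, and let $c\ne0$ be the coefficient of the product of all $\ell$ variables. For $\alpha$ uniform in $[-\sigma,\sigma]^\ell$ and $\zeta>0$, we have $\Pr[\,|p(\alpha)|\le\zeta^2(\sigma/4)^\ell|c|\,]\le\zeta$.
\end{lemma}

Indeed, $\E|a\alpha_1+b|^{-1/2}\le2(\sigma|a|)^{-1/2}$ for all $a\neq0$ and $b$. Induction gives $\E|p|^{-1/2}\le(4/\sigma)^{\ell/2}|c|^{-1/2}$, and Markov's inequality gives the lemma.

The covariance test fails under Massart noise, even for $\bar\psi=0$. Let $f$ be the AND of the first $k=\lceil4\ln n\rceil$ variables, and let $\eta(x)=\frac1{4n}\sum_{j>k}x_j$. Each irrelevant variable has covariance of magnitude $\Omega(1/n)$ with $y$, while each relevant variable has covariance at most $2(3/5)^k\le2/n^2$.

\subsection{Learning with Massart Noise: Our Techniques}

Under a product distribution, one can fit a bounded function $h$ to the large coefficients of $F$ and conclude that $F-h$ is uncorrelated with every junta \cite{KST09}. We cannot argue this way at low temperature. Local coefficients see only the effect of changing a few coordinates. In the presence of long-range order, a function can be insensitive to such changes and still be correlated with $x_1$.

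We use local coefficients to test a system of inequalities instead. For a pair of polynomials $Q=(Q_+,Q_-)$, define
\[
\Phi_1=Q_+-1,\qquad \Phi_2=Q_--1,\qquad
\Phi_3=FQ_++\tfrac\gamma2Q_-,\qquad \Phi_4=-FQ_-+\tfrac\gamma2Q_+ .
\]
Each $\Phi_j$ is affine in $Q$. The system $\Phi_1,\dots,\Phi_4\ge0$ forces $Q_+\ge2Q_-$ where $f=1$ and $Q_-\ge2Q_+$ where $f=-1$. We compute a short list $\cB$ of monomials and look for a solution in their span that does not involve $x_i$. The search has the following two properties.
\begin{enumerate}
\item If $i\notin R$, a solution exists, so gradient descent soon stops finding violated inequalities (Claim~\ref{claim:irrelevant}).
\item If $i\in R$, every candidate violates an inequality on average over a region that we can find efficiently (Claim~\ref{claim:relevant}).
\end{enumerate}

For the first property, the heavy sets of $F$ need not span $f$, but they span a polynomial with the sign of $f$. We amplify its margin using unions of a few heavy sets.

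For the second property, we need the heavy sets of $FQ_\pm$. The candidate $Q$ is computed from the data and so depends on $\alpha$, which prevents a direct use of Lemma~\ref{lem:anti}. By linearity it is enough to know the heavy sets of $x^BF$ for $B\in\cB$. The list $\cB$ also depends on $\alpha$. However, all the lists obtained by changing a few coordinates of $\alpha$ have a small union (Corollary~\ref{cor:count}), and this makes a union bound possible (Lemma~\ref{lem:smoothing}).

We now give the algorithms. The first searches for sets on which a statistic is large.

\begin{algo}[$\textsc{Grow}(\mathsf{stat},J,\tau)$]
Process sets in order of size, up to size $k$. The first candidate is $\emptyset$. The candidates of size $j+1$ are the sets $A\cup\{i\}$, where $A$ is a kept set of size $j$ and $i\in J\setminus A$. Estimate $\mathsf{stat}$ on each candidate to within $\tau/4$, and keep the candidate if the estimate is at least $3\tau/4$. Return the kept sets.
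\end{algo}

Every returned set has $\mathsf{stat}\ge\tau/2$. A set $A\subseteq J$ with $|A|\le k$ is returned if $\mathsf{stat}(A')\ge\tau$ for all $A'\subseteq A$.

The second routine builds an explicit function with nearly the same local coefficients as $K$. It uses a threshold $\tau(\theta)=(\theta/2^k)^{O(1)}$ supplied by Corollary~\ref{cor:count}.

\begin{algo}[$\textsc{Fit}(K,\cL,J,\theta)$]
The input is $K=FK_1+K_2$, where $K_1,K_2$ are given polynomials with $\|K_1\|_1+\|K_2\|_1\le1$, and a list $\cL$ of sets of size at most $k$. Let $H=2e^{\Lambda k}$. Start with $h=0$ and repeat the following.
\begin{enumerate}
\item Let $g=(K_2-h)/2$ and $\cL'=\textsc{Grow}(W^J_g,J,\tau(\theta))$.
\item The \emph{tests} are $\one\{h<0\}$ and all $\hat u_{A,a}$ with $A\in\cL\cup\cL'$. For each test $u$, estimate $\E[u(K-h)]=\E[u(yK_1+K_2-h)]$ to within $\theta/2$.
\item If all estimates have magnitude at most $2\theta$, return $h$. Otherwise take a test $u$ whose estimate has larger magnitude, let $b$ be the sign of that estimate, and replace $h$ by $h+b\theta u/H^2$ clipped to $[-1,1]$.
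\end{enumerate}
\end{algo}

The remaining two routines use the parameters
\[
m=\lceil\log_2(2/\gamma)\rceil,\quad t=2m(m+1),\quad
\rho=\frac5\gamma\,3^k2^{(m+2)t},\quad v=\frac{\beta^k\gamma}{16},\quad \theta_*=\frac v{6\rho},
\]
and thresholds $\tau_1,\tau_2$ that are fixed in Appendix~\ref{app:main}.

\begin{algo}[$\textsc{IsRelevant}(i,\cB,\cL,J)$]
Let $\cQ_i$ be the convex set of pairs $Q$ with $Q_\pm\in\mathrm{span}\{x^B:B\in\cB,\ i\notin B\}$ and $\|Q_\pm\|_1\le\rho$. We identify $Q$ with its coefficient vector. Start with $Q=0$ and repeat the following $\lfloor256\rho^2|\cB|/v^2\rfloor+1$ times.
\begin{enumerate}
\item For $j=1,2$, let $w_j=\one\{\Phi_j(Q)<0\}$. For $j=3,4$, let $h_j=\textsc{Fit}(\Phi_j(Q)/(2\rho),\cL,J,\theta_*)$ and $w_j=\one\{h_j<0\}$.
\item For each $j$, estimate every coefficient of the affine map $Q'\mapsto\E[w_j\Phi_j(Q')]$ to within $v/(24\rho)$. This gives an affine map $\ell_j$ whose error on $\cQ_i$ is at most $v/8$.
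\item If $\ell_j(Q)>-v/2$ for all $j$, return \textsc{false}. Otherwise take $j$ with $\ell_j(Q)\le-v/2$, and replace $Q$ by the Euclidean projection of $Q+\frac{v}{32|\cB|}\nabla\ell_j$ onto $\cQ_i$.
\end{enumerate}
If all rounds are completed, return \textsc{true}.
\end{algo}

\begin{algo}[\textsc{LearnJunta}]\leavevmode
\begin{enumerate}
\item Let $\cH=\textsc{Grow}(I_F,[n],\tau_1)$, and let $J$ be the union of its members.
\item Let $\cB$ consist of all unions of at most $t$ members of $\cH$, including $\emptyset$.
\item Let $\cL=\bigcup_{B\in\cB}\textsc{Grow}(I_{x^BF},J,\tau_2)$.
\item Let $\hat R$ be the set of $i\in J$ for which $\textsc{IsRelevant}(i,\cB,\cL,J)$ returns \textsc{true}.
\item For each $z\in\cube{\hat R}$, estimate $\E[y\,\one\{x_{\hat R}=z\}]$ to within $\gamma\beta^k/2$. Output $\hat R$ and the table of signs.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:main}
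There is $M=(2^k/(\gamma\delta))^{O(t^2)}$ with the following property. Given a $(1/M)$-accurate $\hat\psi$ and $M\log n$ fresh examples, \textsc{LearnJunta} outputs $R$ and $f$ with probability at least $1-3\delta/4$. Its running time is $M$ times a polynomial in $n$ and the number of terms of $\hat\psi$.
\end{theorem}

Since $t^2=O(\log^4(2/\gamma))$, Theorem~\ref{thm:intro} follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:model}, the latter applied with failure probability $\delta/4$.

\subsection{Proofs}\label{sec:proofs}

We first show that heavy sets are few and can be found, and then prove the two claims. Define
\[
T_K(A,U)=\E\big[\one\{x_A=0\}\,x^U\,\partial_AK\big].
\]
This is zero if $U$ meets $A$, and $T_K(A,\emptyset)=c_K(A,0)$. By \eqref{eq:unbiased},
\begin{equation}\label{eq:decay}
|T_K(A,U)|\le2^ke^{-\beta|U|}\qquad\text{if }|K|\le1\text{ and }|A|\le k .
\end{equation}
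Let $\Omega_k=3^ke^{2\Lambda k}$.

\begin{lemma}\label{lem:expand}
For each $A$ with $|A|\le k$ there are weights $\omega_A(U)\ge0$, independent of $\alpha$, with $\sum_U\omega_A(U)\le\Omega_k$, such that for all $K$, all $\alpha$ and all $A'\subseteq A$,
\[
I_K(A)\le\sum_{U\subseteq[n]}\omega_A(U)\,|T_K(A',U)| .
\]
\end{lemma}

\begin{proof}
Write $\partial_A=\partial_{A\setminus A'}\partial_{A'}$ and expand the first operator. This gives
\[
c_K(A,a)=\sum_{x:\,x_{A'}=0}D_\alpha(a,x_{-A})\,\chi_{A\setminus A'}(x)\,\partial_{A'}K(x)=\sum_Uq_U\,T_K(A',U),
\]
where $q(x)=\chi_{A\setminus A'}(x)\exp(\psi(a,x_{-A})-\psi(x))$. The exponent equals $\sum_{C\cap A\ne\emptyset}\psi_C(a^{C\cap A}x^{C\setminus A}-x^C)$.

Let $b_C=|\bar\psi_C|+\one\{|C|=1\}\ln\frac1{1-\sigma}$, so that $|\psi_C|\le b_C$ for every $\alpha$. Let $\omega_A(U)$ be the coefficient of $x^U$ in the multilinear form of
\[
\prod_{i\in A}(1+2x_i)\cdot\exp\Big(\sum_{C\cap A\ne\emptyset}b_C\,(x^{C\setminus A}+x^C)\Big).
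\]
Since $x^Ux^{U'}=x^{U\cup U'}$, coefficientwise domination is preserved by sums, products and the exponential series. Hence $|q_U|\le\omega_A(U)$. Evaluating at the all-ones point shows that the weights sum to at most $\Omega_k$.
\end{proof}

\begin{lemma}\label{lem:spectral}
Let $|K|\le1$, $A\subseteq J$, $|A|\le k$ and $\xi\in(0,1]$. If $|T_K(A,U)|\ge\xi$ for some $U\subseteq[n]$, then $W^J_K(A)\ge(\xi/2^k)^{O(1)}$.
\end{lemma}

\begin{proof}
We have $U\cap A=\emptyset$, and $|U|\le\beta^{-1}\ln(2^k/\xi)$ by \eqref{eq:decay}. Let $\mathcal E$ be the event that $A\subseteq V$ and every coordinate of $U\cap J$ is marked. Then
\[
\Pr[\mathcal E\mid x]=\pi\exp\big(\psi(0,x_{-A})-\psi(x)\big),
\qquad
\pi=2^{-|A|-|U\cap J|}\exp\Big(\sum_{C\cap A\ne\emptyset}\min(\psi_C,0)\Big).
\]
By \eqref{eq:test} applied to $x^UK$, we get $\E[\one_{\mathcal E}\,x^UK\chi_A]=\pi\,T_K(A,U)$. The variable $\one_{\mathcal E}\,x^U$ is determined by $\Xi$ and lies between $0$ and $\one\{A\subseteq V\}$. Conditioning on $\Xi$ and applying Cauchy--Schwarz gives $\pi\xi\le W^J_K(A)^{1/2}$. Finally, $\pi\ge2^{-k-|U|}e^{-\Lambda k}\ge(\xi/2^k)^{O(1)}$.
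\end{proof}

Say that $\alpha'\in[-\sigma,\sigma]^n$ is \emph{$L$-close} to $\alpha$ if the two differ in at most $L$ coordinates.

\begin{corollary}\label{cor:count}
Let $|K|\le1$ and $\theta\in(0,1]$, and fix $\alpha$.
\begin{enumerate}
\item[(i)] There is $\tau(\theta)=(\theta/2^k)^{O(1)}$ such that, if $A\subseteq J$ is $\theta$-heavy for $K$, then $W^J_K(A')\ge\tau(\theta)$ for all $A'\subseteq A$.
\item[(ii)] For each $L\ge0$, at most $(2^{k+L}/\theta)^{O(1)}$ sets are $\theta$-heavy for $K$ under some $D_{\alpha'}$ with $\alpha'$ $L$-close to $\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), Lemma~\ref{lem:expand} gives a set $U$ with $|T_K(A',U)|\ge\theta/\Omega_k$, and Lemma~\ref{lem:spectral} applies.

For (ii), let $A$ be $\theta$-heavy under $D_{\alpha'}$. Then $|T_K(A,U)|\ge\theta/\Omega_k$ under $D_{\alpha'}$ for some $U$. The density ratio $D_{\alpha'}/D_\alpha$ equals $q/\E q$, where
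\[
q(x)=\prod_{j:\,\alpha'_j\ne\alpha_j}\big(1+(r_j-1)x_j\big),\qquad r_j=\frac{1+\alpha_j'}{1+\alpha_j}\in[1/3,3].
\]
We have $\|q\|_1\le3^L$ and $\E q\ge3^{-L}$. Expanding the ratio into monomials therefore gives a set $U'$ with $|T_K(A,U')|\ge\theta/(9^L\Omega_k)$ under $D_\alpha$. By Lemma~\ref{lem:spectral}, $W^{[n]}_K(A)\ge(\theta/2^{k+L})^{O(1)}$ under $D_\alpha$. This inequality no longer involves $\alpha'$, so \eqref{eq:parseval} bounds the number of such sets $A$.
\end{proof}

The next lemma is the only place where the randomness of $\alpha$ is used. It makes no assumption on the fixed function $F:\cube{n}\to[-1,1]$.

\begin{lemma}\label{lem:smoothing}
Let $t\ge0$ be any integer and let $\theta_0,\theta,\delta\in(0,1]$. Let $\cB(\alpha)$ consist of $\emptyset$ and all unions of at most $t$ sets that are $\theta_0$-heavy for $F$ under $D_\alpha$. There is $\theta'=\delta^2(\theta\theta_0/2^k)^{O(t+1)}$ such that the following holds with probability at least $1-\delta$ over $\alpha$. For every $B\in\cB(\alpha)$ and every $A$ that is $\theta$-heavy for $x^BF$, all subsets of $A$ are $\theta'$-heavy for $x^BF$.
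\end{lemma}

\begin{proof}
\emph{A fixed triple.} Let $\zeta\in(0,1)$ be chosen below. Call $(B,A',U)$ \emph{bad} if, for $K=x^BF$,
\[
|T_K(A',\emptyset)|<\zeta^2(\sigma/8)^{|U|}\,|T_K(A',U)| .
\]
Fix $\alpha_{-U}$ and let $Z$ be the normalizing constant of $D_\alpha$. Then
\[
Z\,T_K(A',\emptyset)=\sum_xg(x)\prod_{j\in U}(1+\alpha_jx_j),
\qquad
g(x)=e^{\bar\psi(x)}\,\one\{x_{A'}=0\}\,\partial_{A'}K(x)\prod_{j\notin U}(1+\alpha_jx_j).
\]
The function $g$ does not depend on $\alpha_U$. So $Z\,T_K(A',\emptyset)$ is a multilinear polynomial in $\alpha_U$ with top coefficient $c=\sum_xg(x)x^U$. Moreover, $Z\,|T_K(A',U)|=|c|\prod_{j\in U}(1+\alpha_j)\le2^{|U|}|c|$. If $c=0$, the triple is never bad. Otherwise Lemma~\ref{lem:anti} applies. In both cases,
\begin{equation}\label{eq:bad}
\Pr\big[(B,A',U)\text{ is bad}\mid\alpha_{-U}\big]\le\zeta .
\end{equation}

\emph{All pairs at once.} Let $L=\lceil\beta^{-1}\ln(2^{k+2}\Omega_k/\theta)\rceil$, so that $2^L=(2^k/\theta)^{O(1)}$. Let $\cP(\alpha)$ be the set of pairs $(B,A)$ such that $B\in\cB(\alpha)$ and $A$ is $\theta$-heavy for $x^BF$ under $D_\alpha$. Let $\cP^+(\alpha)$ be the union of $\cP(\alpha')$ over all $\alpha'$ that are $L$-close to $\alpha$. Apply Corollary~\ref{cor:count}(ii) first to $F$, to count the possible sets $B$, and then to each $x^BF$. For every $\alpha$ this gives
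\[
|\cP^+(\alpha)|\le N_0:=(2^k/(\theta\theta_0))^{O(t+1)} .
\]
Fix $B,A,A',U$ with $|U|\le L$. Consider the event that $(B,A)\in\cP(\alpha'_U,\alpha_{-U})$ for some $\alpha'_U$. It depends only on $\alpha_{-U}$. It is implied by $(B,A)\in\cP(\alpha)$, and it implies $(B,A)\in\cP^+(\alpha)$. So \eqref{eq:bad} yields
\[
\Pr\big[(B,A)\in\cP(\alpha)\text{ and }(B,A',U)\text{ is bad}\big]\le\zeta\Pr\big[(B,A)\in\cP^+(\alpha)\big].
\]
The weights $\omega_A$ do not depend on $\alpha$. Hence the random variable
\[
X=\sum_{(B,A)\in\cP(\alpha)}\ \sum_{A'\subseteq A}\ \sum_{|U|\le L}\omega_A(U)\,\one\{(B,A',U)\text{ is bad}\}
\]
satisfies $\E_\alpha X\le\zeta\,2^k\Omega_kN_0$. Choose $\zeta=\delta\theta/(4^{k+1}\Omega_kN_0)$. By Markov's inequality, $2^kX\le\theta/4$ with probability at least $1-\delta$.

\emph{Conclusion.} Suppose $2^kX\le\theta/4$. Take $(B,A)\in\cP(\alpha)$ and $A'\subseteq A$, and apply Lemma~\ref{lem:expand} to $K=x^BF$. By \eqref{eq:decay}, the terms with $|U|>L$ contribute at most $\Omega_k2^ke^{-\beta L}\le\theta/4$, and the bad terms with $|U|\le L$ contribute at most $2^kX\le\theta/4$. The other terms contribute at least $\theta/2$, so
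\[
\theta/2\le\Omega_k\,\zeta^{-2}(8/\sigma)^L\,|T_K(A',\emptyset)| .
\]
Thus $I_K(A')\ge\theta\zeta^2(\sigma/8)^L/(2\Omega_k)$, which is of the stated form.
\end{proof}

For the rest of this section we assume that the run is \emph{accurate}. This means that every estimate has its stated accuracy, and that $|\hat u_{A,a}-u_{A,a}|\le\theta/4$ for the tests in every call to \textsc{Fit} with parameter $\theta$.

\begin{lemma}\label{lem:fit}
For $\theta\in(0,1]$, $\textsc{Fit}(K,\cL,J,\theta)$ makes at most $H^2/\theta^2$ updates. Suppose $\cL$ contains every $A\subseteq J$ that is $\theta$-heavy for $x^BF$ for some monomial $x^B$ of $K_1$. Then the output $h$ satisfies
\[
\big|\E[\one\{h<0\}(K-h)]\big|\le3\theta
\qquad\text{and}\qquad
\big|\E\,(K-h)(z,x_{-S})\big|\le3\cdot2^{|S|}\theta
\]
for all $S\subseteq J$ with $|S|\le k$ and all $z\in\cube{S}$.
\end{lemma}

\begin{proof}
We have $|K|\le1$, so $\E(K-h)^2$ starts at most $1$ and clipping cannot increase it. The test used in an update satisfies $|u|\le H$ and $\E[bu(K-h)]\ge\theta$. So each update lowers $\E(K-h)^2$ by at least $2\theta^2/H^2-\theta^2/H^2$. This bounds the number of updates.

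The first inequality follows from the stopping rule. For the second, by \eqref{eq:taylor} it is enough to show $I_{K-h}(A)\le3\theta$ for all $A\subseteq J$ with $|A|\le k$. If $A\in\cL\cup\cL'$ in the last round, then \eqref{eq:test} and $|K-h|\le2$ give $I_{K-h}(A)\le2\theta+\theta/2+2\cdot\theta/4=3\theta$. Otherwise, $A\notin\cL$ gives $I_{FK_1}(A)\le\theta\|K_1\|_1\le\theta$, and $A\notin\cL'$ gives $I_g(A)<\theta$ by Corollary~\ref{cor:count}(i). Since $K-h=FK_1+2g$, the bound holds in this case too.
\end{proof}

\begin{claim}\label{claim:irrelevant}
Suppose $\cH$ contains all subsets of every set that is $(\gamma/2^{k+1})$-heavy for $F$. Then $R\subseteq J$, and \textsc{IsRelevant} returns \textsc{false} for every $i\notin R$.
\end{claim}

\begin{proof}
\emph{A polynomial with the sign of $f$.} For $z\in\cube{R}$, let $P_0(z)=\E\,F(z,x_{-R})$. The Massart condition gives $fP_0\in[\gamma,1]$. Expand $P_0$ by \eqref{eq:taylor}, delete the terms whose set $A$ is not $(\gamma/2^{k+1})$-heavy, and call the result $P$. Then $|P-P_0|\le\gamma/2$, so
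\[
fP\in[\gamma/2,\,3/2]\quad\text{everywhere.}
\]
The term of a set $A$ depends only on $z_A$. Hence every monomial of $P$ is a subset of $R$ that belongs to $\cH$. As $f=\sign P$, this shows $R\subseteq J$.

\emph{Amplification.} Following Newman \cite{New64}, let $\nu(u)=\prod_{j=0}^m(1+2^ju)$. If $u\in[\gamma/2,3/2]$, then $\nu(u)\ge1$ and some $j\le m$ has $2^ju\in[1/2,2]$. The ratio $|1-2^ju|/(1+2^ju)$ is at most $1/3$ for this $j$ and at most $1$ for all others. So $|\nu(-u)|\le\nu(u)/3$. Define
\[
Q^*_\pm=1+\tfrac4\gamma\,\nu(\pm P)^{2m}.
\]
Since $9^{-m}\le\gamma/4$, at every point with $f=1$ we have
\[
Q_-^*\le1+\nu(P)^{2m}\le2\nu(P)^{2m}\le\tfrac\gamma2Q^*_+ .
\]
At such a point, $\Phi_4(Q^*)\ge0$ because $F\le1$, and $\Phi_3(Q^*)\ge0$ because $F>0$. The case $f=-1$ is symmetric. Clearly $Q^*_\pm\ge1$, so all four inequalities hold everywhere.

Each $Q^*_\pm$ has degree $t$ as a polynomial in $P$, so its monomials are subsets of $R$ that belong to $\cB$. It is bounded by $(5/\gamma)2^{(m+2)t}$. A function of $k$ variables bounded by $b$ has its coefficient on $x^A$ bounded by $2^{|A|}b$, and hence has norm at most $3^kb$. Thus $\|Q^*_\pm\|_1\le\rho$, and $Q^*\in\cQ_i$ for every $i\notin R$.

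\emph{Convergence.} Let $i\notin R$ and consider a round that updates $Q$ using $\ell_j$. Since $w_j\ge0$, we have $\ell_j(Q^*)\ge-v/8$, whereas $\ell_j(Q)\le-v/2$. So $\langle\nabla\ell_j,Q^*-Q\rangle\ge v/4$. The gradient has at most $2|\cB|$ entries, each of magnitude at most $2$. Projection does not increase the distance to $Q^*$, so the update lowers $\|Q-Q^*\|_2^2$ by at least
\[
2\cdot\frac{v}{32|\cB|}\cdot\frac v4-\Big(\frac{v}{32|\cB|}\Big)^2\cdot8|\cB|=\frac{v^2}{128|\cB|}.
\]
Initially $\|Q-Q^*\|_2^2\le2\rho^2$. There are therefore at most $256\rho^2|\cB|/v^2$ updates, and the routine returns \textsc{false}.
\end{proof}

\begin{claim}\label{claim:relevant}
Suppose $R\subseteq J$ and $\cL$ contains every $A\subseteq J$ that is $\theta_*$-heavy for $x^BF$ for some $B\in\cB$. Then \textsc{IsRelevant} returns \textsc{true} for every $i\in R$.
\end{claim}

\begin{proof}
Consider any round, with candidate $Q\in\cQ_i$. It is enough to find $j$ with $\E[w_j\Phi_j]\le-v$, since then $\ell_j(Q)\le-v/2$. For $j=1,2$ we have $\E[w_j\Phi_j]=-\E[\Phi_j]_-$. So we may assume $\E[\Phi_1]_-<v$ and $\E[\Phi_2]_-<v$.

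Since $i$ is relevant, there are $z^+,z^-\in\cube{R}$ that differ only in coordinate $i$ and have $f(z^\pm)=\pm1$. Write $x^\pm=(z^\pm,x_{-R})$. Neither $Q_+$ nor $Q_-$ involves $x_i$, so each takes the same value at $x^+$ and $x^-$. Therefore
\[
\Phi_3(x^-)+\Phi_4(x^+)=\big(F(x^-)+\tfrac\gamma2\big)\,Q_+(x^+)+\big(\tfrac\gamma2-F(x^+)\big)\,Q_-(x^+).
\]
Both factors in parentheses lie in $[-1,-\gamma/2]$. For $c$ in this interval and any real $q$, we have $cq=c+c(q-1)\le-\gamma/2+[q-1]_-$. Taking expectations and using \eqref{eq:unbiased},
\[
\E\,\Phi_3(x^-)+\E\,\Phi_4(x^+)\le-\gamma+2\beta^{-k}v\le-\gamma/2 .
\]
So there are $j\in\{3,4\}$ and $z\in\{z^+,z^-\}$ such that $K=\Phi_j/(2\rho)$ satisfies $\E\,K(z,x_{-R})\le-\xi$, where $\xi=\gamma/(8\rho)$.

The function $K$ is a valid input to \textsc{Fit}, and Lemma~\ref{lem:fit} applies to it. Note that $\theta_*=\beta^k\xi/12$. Since $\beta\le1/2$,
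\[
\E\,h_j(z,x_{-R})\le-\xi+3\cdot2^k\theta_*\le-\xi/2 .
\]
By \eqref{eq:unbiased} applied to $[h_j]_-$, this gives $\E[h_j]_-\ge\beta^k\xi/2$. The other guarantee of Lemma~\ref{lem:fit} now gives
\[
\E[w_jK]\le-\E[h_j]_-+3\theta_*\le-\beta^k\xi/4 .
\]
Multiplying by $2\rho$, we get $\E[w_j\Phi_j]\le-\beta^k\gamma/16=-v$.
\end{proof}

Appendix~\ref{app:main} combines these claims to prove Theorem~\ref{thm:main}.

\appendix

\section{Omitted Proof from Section~\ref{sec:prelims}}\label{app:prelims}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
In both settings we estimate each polynomial $\partial_i\psi$, and we read $\hat\psi_C$ from the estimate for the smallest $i\in C$.

(a) Let $N(i)$ be the neighborhood of $i$. The polynomial $\partial_i\psi$ depends only on $x_{N(i)}$, and its value at $z$ is
\[
\ln\Pr[x_i=1,\ x_{N(i)}=z]-\ln\Pr[x_i=0,\ x_{N(i)}=z].
\]
There are at most $n2^{d+1}$ such probabilities, and each is at least $\beta^{d+1}$. By Hoeffding's inequality, the stated number of examples estimates all of them to within $\kappa(\beta/4)^{d+1}$. This gives every value of $\partial_i\psi$ to within $\kappa/4^d$, and hence every coefficient to within $\kappa/2^d$. Set $\hat\psi_C=0$ if $C$ is not a clique. Each vertex lies in at most $2^d$ cliques, so $\hat\psi$ is $\kappa$-accurate.

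(b) Minimize $\E[\ln(1+e^{p})-x_ip]$ over polynomials $p$ in $x_{-i}$ of degree less than $r$ with $\|p\|_1\le\Lambda$. This is a convex problem in at most $n^r$ variables, and its stochastic gradients have entries in $[-1,1]$. Stochastic gradient descent reaches excess loss $\epsilon_0$ for every $i$, with probability $1-\delta$, in time $\poly(n^r,1/\epsilon_0,1/\delta)$.

Given $x_{-i}$, the loss is minimized at the feasible value $p=\partial_i\psi$, and its second derivative on $[-\Lambda,\Lambda]$ is at least $\beta/2$. So $g=p-\partial_i\psi$ satisfies $\E g^2\le4\epsilon_0/\beta$. Choose $C$ maximizing $(2n)^{|C|}|g_C|$. Then
\[
\sum_{C'\supsetneq C}|g_{C'}|\le|g_C|\sum_{j\ge1}\frac{n^j}{j!\,(2n)^j}\le\tfrac23|g_C| ,
\]
so $|\partial_Cg|\ge|g_C|/3$ everywhere. By \eqref{eq:unbiased}, $|g_C|\le3(2/\beta)^r\,\E|g|$. Every coefficient of $g$ has magnitude at most $(2n)^r|g_C|$. Hence $\|g\|_1\le n^{O(r)}\sqrt{\epsilon_0}$, which is at most $\kappa/n$ for $\epsilon_0=\kappa^2n^{-O(r)}$.
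\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\Gamma=2^k/(\gamma\delta)$. Then $1/v=\Gamma^{O(1)}$, and both $\rho$ and $1/\theta_*$ are $\Gamma^{O(t)}$. Apply Lemma~\ref{lem:smoothing} twice, each time with failure probability $\delta/4$.
\begin{itemize}
\item With $0$ in place of $t$, $\theta_0=1$ and $\theta=\gamma/2^{k+1}$, it gives a threshold $\tau_1=\Gamma^{-O(1)}$.
\item With $t=2m(m+1)$, $\theta_0=\tau_1/2$ and $\theta=\theta_*$, it gives a threshold $\tau_2=\Gamma^{-O(t^2)}$.
\end{itemize}
Fix an $\alpha$ for which both conclusions hold.

\paragraph{Correctness}
Suppose the run is accurate. By the first application, $\cH$ satisfies the hypothesis of Claim~\ref{claim:irrelevant}. Every member of $\cH$ is $(\tau_1/2)$-heavy for $F$, so $\cB$ is contained in the family $\cB(\alpha)$ of the second application. Hence $\cL$ satisfies the hypothesis of Claim~\ref{claim:relevant}. The two claims give $\hat R=R$. Finally, $f(z)\,\E[y\,\one\{x_R=z\}]\ge\gamma\beta^k$ for every $z$, so the table of signs is correct.

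\paragraph{Cost}
As long as the estimates made so far are accurate, Corollary~\ref{cor:count}(ii) with $L=0$ gives
\[
|\cH|,\,|J|\le\Gamma^{O(1)},\qquad|\cB|\le\Gamma^{O(t)},\qquad|\cL|\le\Gamma^{O(t^2)} .
\]
By \eqref{eq:parseval}, each list $\cL'$ has at most $2/\tau(\theta_*)=\Gamma^{O(t)}$ members. We halt if any of these bounds is exceeded or if $|\hat R|>k$. Each call to \textsc{Fit} or \textsc{IsRelevant} has $\Gamma^{O(t)}$ rounds.

The first step of \textsc{LearnJunta} makes $n\Gamma^{O(1)}$ estimates in $k+1$ nonadaptive batches. All later steps together make $\Gamma^{O(t^2)}$ estimates, and we treat each of these as its own batch. Every estimate is of the mean of a variable bounded by $2^{O(k)}$, to accuracy $\Gamma^{-O(t^2)}$. Using a $\kappa$-accurate $\hat\psi$ introduces a bias of at most $2k\kappa e^{\Lambda k}$ or $2|J|\kappa$, as shown in Section~\ref{sec:prelims}. For a suitable $\kappa=\Gamma^{-O(t^2)}$, this is less than half of each required accuracy, and \eqref{eq:testerror} gives $|\hat u_{A,a}-u_{A,a}|\le\theta_*/4$.

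Use fresh examples for each batch. By Hoeffding's inequality and a union bound, $\Gamma^{O(t^2)}\log n$ examples in total make the run accurate with probability at least $1-\delta/4$. The total failure probability is at most $3\delta/4$.

A function $h$ built by \textsc{Fit} is stored as its list of updates and is evaluated by replaying them. Evaluating $\hat u_{A,a}$ or drawing the marks takes one pass through the terms of $\hat\psi$. This gives the stated running time. \qed

\section{Proof of Theorem~\ref{thm:agnostic}}\label{app:agnostic}

We first check the examples of weak dependence. For a product distribution, $p_j$ is a constant and is at most $1-\beta$. In general, $p_j=\frac12+\frac12\tanh(\partial_j\psi/2)$. The Taylor coefficients of $\tanh$ have the same magnitudes as those of $\tan$. So if $\Lambda<\pi/2$, submultiplicativity gives $\|p_j\|_1\le\frac12+\frac12\tan(\Lambda/2)<1$.

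Under weak dependence, the averages obtained by overwriting coordinates control all correlations with monomials. The proof is a recursion in the style of the Kirkwood--Salsburg equations.

\begin{lemma}\label{lem:hightemp}
Suppose $\|p_j\|_1\le\varphi<1$ for all $j$. Let $|g|\le2$, and suppose $|\E\,g(1,x_{-A})|\le\mu$ for all $A$ with $|A|\le k$. Then $|\E[x^Ug]|\le\max(\mu,2\varphi^k)$ for every $U\subseteq[n]$.
\end{lemma}

\begin{proof}
Let $Y(A,U)=\E[x^Ug(1,x_{-A})]$. If $j\in U$, the integrand is $x_j$ times $x^{U\setminus\{j\}}g(1,x_{-(A\cup\{j\})})$, and the second factor does not involve $x_j$. So we may replace $x_j$ by its conditional mean $p_j$. This gives
\[
Y(A,U)=\sum_C(p_j)_C\;Y\big(A\cup\{j\},\,(U\setminus\{j\})\cup C\big).
\]
Let $b_\ell$ be the maximum of $|Y(A,U)|$ over all $U$ and all $A$ with $|A|\le\ell$. Then $b_k\le2$. For $\ell<k$ we have $b_\ell\le\max(\mu,\varphi b_{\ell+1})$, where $\mu$ accounts for $U=\emptyset$. Hence $b_0\le\max(\mu,2\varphi^k)$.
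\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
Let $\Delta=\lceil\beta^{-1}\ln(2s/\epsilon)\rceil$. We may assume that no path of a tree repeats a variable. By \eqref{eq:unbiased}, truncating a tree with $s$ leaves at depth $\Delta$ changes its error by at most $se^{-\beta\Delta}\le\epsilon/2$. A tree $\mathcal T$ of depth at most $\Delta$ has $\|\mathcal T\|_1\le3^\Delta$, by induction from $\mathcal T=(1-x_i)\mathcal T_0+x_i\mathcal T_1$.

Let $k\ge1$ be the least integer with $2\varphi^k3^\Delta\le\epsilon/2$, and let $\theta=\epsilon/(18\cdot2^k3^\Delta)$. Both $2^k$ and $1/\theta$ are $\poly(s/\epsilon)$. Let $\theta'$ be given by Lemma~\ref{lem:smoothing} with $t=0$, $\theta_0=1$ and failure probability $\delta/2$. The algorithm computes
\[
\cL=\textsc{Grow}(I_F,[n],\theta'),\qquad h=\textsc{Fit}(F,\cL,[n],\theta),
\]
and outputs $\sign h=1-2\cdot\one\{h<0\}$.

Suppose the conclusion of Lemma~\ref{lem:smoothing} holds and the run is accurate. Then $\cL$ contains all $\theta$-heavy sets for $F$, so Lemma~\ref{lem:fit} applies. Its two bounds, the second with $S=\emptyset$, give $|\E[(F-h)\sign h]|\le9\theta\le\epsilon/2$. Lemma~\ref{lem:hightemp} with $g=F-h$ and $\mu=3\cdot2^k\theta$ gives $|\E[(F-h)\mathcal T]|\le\epsilon/2$ for every tree $\mathcal T$ of depth at most $\Delta$. Therefore
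\[
\E[F\sign h]\ge\E|h|-\epsilon/2\ge\E[h\mathcal T]-\epsilon/2\ge\E[F\mathcal T]-\epsilon .
\]
A classifier $\mathcal T$ has error $(1-\E[F\mathcal T])/2$. So the error of $\sign h$ is within $\epsilon/2$ of that of the best truncated tree, and within $\epsilon$ of that of the best tree with $s$ leaves.

The cost is counted as in Appendix~\ref{app:main}, now with $J=[n]$. There are $n\cdot\poly(s/(\epsilon\delta))$ estimates, each to accuracy $1/\poly(s/(\epsilon\delta))$, and it is enough to take $1/\kappa=n\cdot\poly(s/(\epsilon\delta))$. Lemma~\ref{lem:model} and Hoeffding's inequality make the run accurate with probability at least $1-\delta/2$ within the stated time.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}

Fix $\alpha$. The variables $2x_i-1$ are independent, with means $\mu_i=\alpha_i/(2+\alpha_i)\in[-1/3,1/3]$. For a set $S$ of size $k$, write
\[
\chi_S=\sum_{A\subseteq S}\ \prod_{i\in A}(2x_i-1-\mu_i)\prod_{i\in S\setminus A}\mu_i .
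\]
Let $E_S$ be the sum of the terms with $|A|\le k/6$. At every point,
\[
|E_S|\le\sum_{j\le k/6}\binom kj\Big(\frac43\Big)^j\Big(\frac13\Big)^{k-j}\le8^{k/6}\Big(\frac16+\frac13\Big)^k=2^{-k/2}=\eta .
\]
So $F_S=(\chi_S-E_S)/(1+\eta)$ satisfies $1-2\eta\le\chi_SF_S\le1$. It is therefore the conditional mean of the label for the junta $\chi_S$ under some flip probabilities bounded by $\eta$.

If $|S\cap S'|\le k/6$, no set $A$ occurs in both $F_S$ and $F_{S'}$, so these functions are orthogonal under $D_\alpha$. A random $k$-set meets a given one in more than $k/6$ elements with probability at most $(k^2/n)^{k/6}\le n^{-k/12}$. A greedy choice thus gives a family of at least $n^{k/12}$ sets, independent of $\alpha$, whose functions $F_S$ are pairwise orthogonal.

We finish with the standard argument of \cite{BFJ94}. A query with values in $[-1,1]$ has the form $g_0(x)+yg_1(x)$ with $|g_1|\le1$. Answer it with $\E g_0$. By Bessel's inequality, this answer is within $\tau$ of the truth for all but at most $\tau^{-2}$ sets $S$ in the family. These answers do not depend on $S$. For a uniformly random $S$ in the family, the algorithm therefore outputs $\chi_S$ with probability at most $(q\tau^{-2}+1)/n^{k/12}$. This must be at least $1/2$, which proves the proposition. \qed

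\end{document}
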